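# On the Number of Prototypes in a Global Solution of Minimal Volume Soft $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimal Volume Soft $k$-Means (MVS$k$M) adds a log-determinant penalty on the prototypes to the Soft $k$-Means objective. We ask how many prototypes a global solution can use when $k$ and the sample size are unrestricted. For data in $\mathbb R^d$, the answer is $\Theta(d^2\log d)$. For every data set and every choice of parameters, a global solution places all but $O(d^2\log d)$ prototypes exactly at the origin. Conversely, there are centered data sets on which every global solution has $\Omega(d^2\log d)$ distinct prototypes. This limit comes from global optimality: stationary points can have arbitrarily many distinct prototypes even in the plane.

## I. Introduction

The $k$-Means problem approximates a data matrix $\mathbf X\in\mathbb R^{d\times n}$ by a product $\mathbf F\mathbf G^\top$. The columns of $\mathbf F\in\mathbb R^{d\times k}$ are the prototypes, and each row of $\mathbf G\in\{0,1\}^{n\times k}$ selects one of them. Soft $k$-Means (S$k$M) [1] allows the rows of $\mathbf G$ to be arbitrary probability vectors.

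Nie, Chen, Wang and Li [2] solved S$k$M in closed form and pointed out that its solutions are far from unique, since enlarging the convex hull of the prototypes never increases the loss. To address this, they proposed MVS$k$M for centered data:

$$
\min_{\mathbf F,\ \mathbf G\ge0,\ \mathbf G\mathbf 1_k=\mathbf 1_n}\ \|\mathbf X-\mathbf F\mathbf G^\top\|_F^2+\frac\lambda2\sum_{i=1}^k\log\big(\sigma_i^2(\mathbf F)+\varepsilon\big),\tag{1}
$$

where $\lambda,\varepsilon>0$.

The penalty is derived from the volume of a simplex, which presumes $k\le d+1$. Problem (1) makes sense for every $k$, however, and clustering tasks often have more clusters than dimensions. In that regime S$k$M has zero loss, so the penalty decides what the solution looks like. This raises a basic question: *how many clusters can MVS$k$M produce?*

An optimal $k$-Means solution uses all $k$ prototypes whenever there are $k$ distinct data points. For Problem (1), Carathéodory's theorem limits the number of nonzero prototypes to $n(d+1)$, which grows with the sample. We show that there is a limit depending on $d$ alone, and we determine its order.

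**Contributions.**

- We prove that every global solution of Problem (1) has $O(d^2\log d)$ nonzero prototypes, uniformly in $\mathbf X,n,k,\lambda,\varepsilon$.
- We prove a matching lower bound, including the logarithm. It holds for arbitrarily small $\varepsilon$.
- We deduce that MVS$k$M stops improving once $k$ passes this threshold, and we show that no such bound holds for stationary points.

**Organization.** Section II discusses earlier work. Section III fixes notation and constructs the data for the lower bound. Section IV states the results and outlines their proofs. Section V gives consequences, Section VI gives two planar examples, and Section VII concludes. Complete proofs are in the Appendix.

## II. Prior Work

### A. Minimum-Volume Factorization

The penalty $\log\det(\mathbf F^\top\mathbf F+\varepsilon\mathbf I)$ was used with simplex-constrained memberships by Fu et al. [3]. The standard identifiability theory for volume minimization, such as [4], concerns affinely independent prototypes.

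The closest work to our question is by Leplat, Ang and Gillis. They proposed using this penalty for nonnegative factorizations with a rank-deficient basis [5]. They also observed in experiments that a related model sets superfluous components to zero [6]. We know of no earlier bound, independent of $n$ and $k$, on the number of components that survive.

### B. Models That Limit Their Own Size

For factorizations whose penalty is a sum over rank-one terms, convexity gives an optimal solution with at most $nd$ terms [7]. The nonparametric maximum likelihood estimator of a one-dimensional subgaussian Gaussian mixture has $O(\log n)$ atoms with high probability [8]. Our upper bound does not depend on $n$ and assumes nothing about the data.

### C. Vertex Index and Random Polytopes

The vertex index of Bezdek and Litvak [9] minimizes the sum of the norms of the vertices of a polytope containing a given body. Ivanov [10] poses a version with squared norms for $2d$ points whose hull contains the ball. These works study the optimal value, whereas we study the number of vertices of an optimizer. The comparison with a cross-polytope in Lemma 2(b) is the one used in [9].

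Our lower bound follows the tradition of Gluskin's random polytopes [11] and the discretization of coefficient matrices by Szarek and Tikhomirov [12], [13]. Here an estimate up to constant factors would not suffice, because most of our points contribute a vanishing fraction of the total cost. To obtain the necessary precision, we combine Maurey-type random rounding [14], a sequential identity for ridge regression [15], and the likelihood-ratio argument for two-part codes [16].

## III. Notations and Algorithm

### A. Notations

We identify a matrix with the list of its columns, and write $\operatorname{conv}(\mathbf F)$ for their convex hull. The number of nonzero columns of $\mathbf F$ is $\nu(\mathbf F)$. The *energy* of a list $U$ is $E(U)=\sum_{u\in U}\|u\|^2$.

The symbol $\succeq$ denotes the positive semidefinite order, and $\|x\|_{\mathbf W}^2=x^\top\mathbf Wx$. The standard basis vectors are $e_1,e_2,\dots$, and $\log$ is the natural logarithm.

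Since $\det(\mathbf F^\top\mathbf F+\varepsilon\mathbf I_k)=\varepsilon^{k-d}\det(\mathbf F\mathbf F^\top+\varepsilon\mathbf I_d)$, the objective in (1) differs by a constant from

$$
\mathcal L(\mathbf F,\mathbf G)=\|\mathbf X-\mathbf F\mathbf G^\top\|_F^2+\frac\lambda2\log\det(\mathbf F\mathbf F^\top+\varepsilon\mathbf I_d).
$$

This function is coercive in $\mathbf F$, so global solutions exist.

In a global solution, no nonzero prototype is unused or lies in the hull of the others. Otherwise we could move it to the origin and lower the penalty at no loss. Hence the number of distinct prototypes is $\nu(\mathbf F)$ or $\nu(\mathbf F)+1$.

### B. Algorithm

> **Algorithm 1** Generate data that need many prototypes
>
> **Input:** a large dimension $d$.
>
> 1. Set $\delta=10^{-3}$, $N=\delta^3d^2$ and $n=\lfloor (N/4)\log d\rfloor$.
> 2. For $i=1,\dots,n$, set $r_i^2=e^{-i/N}$ and draw $x_i\sim\mathcal N(0,r_i^2\mathbf I_d/d)$ independently. Let $\mathbf X=[x_1,\dots,x_n]$.
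> 3. If $0$ is not interior to $\operatorname{conv}(\mathbf X)$, fail. Otherwise choose an integer $J\geq1$ with $-\mathbf X\mathbf 1_n/J\in\operatorname{conv}(\mathbf X)$, and append $J$ copies of this point to obtain $\mathbf X_c$.
>
> **Output:** centered data $\mathbf X_c$ with $\operatorname{conv}(\mathbf X_c)=\operatorname{conv}(\mathbf X)$.

**Remark 1.** We have $d^{-1/4}\le r_i^2\le1$. The radii $r_i$ range over $\Theta(\log d)$ dyadic scales, with $\Theta(d^2)$ points per scale.

## IV. Main Theory

### A. Our Results

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that, for all $\mathbf X\in\mathbb R^{d\times n}$, $k\geq1$ and $\lambda,\varepsilon>0$, every global solution of Problem (1) satisfies*

$$\nu(\mathbf F)\le Cd^2\log(2d).$$

**Theorem 2 (Lower bound).** *With probability tending to one as $d\to\infty$, Algorithm 1 returns data $\mathbf X_c$ with the following property. Let $n$ be as in Step 1. For every $k\ge n$, every $\varepsilon>0$ and all sufficiently small $\lambda>0$, every global solution of Problem (1) for $\mathbf X_c$ satisfies*

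$$\nu(\mathbf F)\ge n-80d^{7/4}.$$

**Corollary 1.** *Fix any $\lambda,\varepsilon>0$. The largest value of $\nu(\mathbf F)$ over all $k$, all centered data sets in $\mathbb R^d$ and all global solutions is $\Theta(d^2\log d)$ as $d\to\infty$. The implied constants are absolute.*

*Proof.* In Theorem 2, $n-80d^{7/4}=\Theta(d^2\log d)$. Repeating every data point $t$ times has the same effect on the optimal prototypes as replacing $\lambda$ by $\lambda/t$. So the lower bound is attained for any fixed $\lambda$, and Theorem 1 matches it. ∎

Both theorems follow from statements about polytopes.

**Definition 1 (Irreducible).** A finite list $U$ in $\mathbb R^d$ is *irreducible* if $E(U')\ge E(U)$ for every list $U'$ of the same length with $\operatorname{conv}(U')\supseteq\operatorname{conv}(U)$.

**Theorem 3 (Size of irreducible lists).** *An irreducible list in $\mathbb R^d$ has at most $Cd^2\log(2d)$ nonzero entries.*

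**Theorem 4 (Incompressibility).** *With probability tending to one, the matrix $\mathbf X$ in Step 2 of Algorithm 1 has the following property. If $\mathbf Q\in\mathbb R^{d\times m}$ satisfies*

$$\operatorname{conv}(\mathbf Q)\supseteq\operatorname{conv}(\mathbf X)\qquad\text{and}\qquad\det(\mathbf Q\mathbf Q^\top)^{1/d}\le\|\mathbf X\|_F^2/d,$$

*then $m\ge n-80d^{7/4}$.*

### B. Proof Sketch

**The upper bound.** The first step replaces the determinant by energy.

**Lemma 1.** *If $(\mathbf F,\mathbf G)$ is a global solution and $\mathbf M=\mathbf F\mathbf F^\top+\varepsilon\mathbf I$, then $\mathbf M^{-1/2}\mathbf F$ is irreducible.*

An irreducible list obeys the following *exchange rule*. Suppose a sublist $J$ is replaced by a list $Y$ with $|Y|\le|J|$, and the hull of the resulting list contains $J$. Then $E(Y)\ge E(J)$, as we see by padding $Y$ with zeros.

**Lemma 2.** *Let $U$ be irreducible.*

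*(a) For all $u,u'\in U$, we have $\langle u,u'\rangle\le\|u\|^2$.*

*(b) For every $\rho>0$, at most $8d^2$ entries satisfy $\rho/2<\|u\|\le\rho$.*

Part (b) bounds each dyadic shell, so the difficulty is to sum over shells. If there are too many entries, we find a shell in which many vectors are well approximated using longer ones. One shared new vector makes all the coefficients in these approximations nonnegative, and part (a) shows that this vector is cheap. This contradicts the exchange rule.

**The lower bound.** We show that a cheap cover with few vertices would compress Gaussian data by more than is possible. Put $\gamma=1/20$ and $\psi(b)=-\log(1-e^{-b})$.

A *code* has a header and a body. The header consists of:

- a positive definite $d\times d$ matrix $\mathbf W$ with $\det\mathbf W\ge1$ and entries in $d^{-2}\mathbb Z\cap[-d^6,d^6]$;
- integers $\ell_1,\dots,\ell_n\in[1,d^2]$;
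- vectors $o_1,\dots,o_n\in\{0,e_1,\dots,e_n\}\subset\mathbb R^n$.

The body is an $n\times n$ array of nonnegative integers $z_{ij}$. A code determines step sizes $h_{ij}$, vectors $a_i\in\mathbb R^n$ and row costs $H_i$ by

$$
h_{ij}=\frac{\delta r_i^2}{\ell_j},\qquad a_{ij}=(1-\gamma)o_{ij}+(-1)^{o_{ij}}h_{ij}z_{ij},\qquad
H_i=\sum_j\big[\delta d\,h_{ij}z_{ij}+\psi(\delta d\,h_{ij})\big].
$$

For a positive definite matrix $\mathbf V$, define

$$
\Phi_{\mathbf V}=\min_{\mathbf Y\in\mathbb R^{d\times n}}\Big\{(1-\gamma)\sum_j\|y_j\|_{\mathbf V}^2+\frac1\gamma\sum_i\|x_i-\mathbf Ya_i\|_{\mathbf V}^2\Big\}.\tag{2}
$$

**Lemma 3.** *We have $\Phi_{\mathbf V}=\sum_i\|x_i-p_i\|_{\mathbf V}^2/\beta_i$, where $p_i$ is a linear combination of $x_1,\dots,x_{i-1}$. Its coefficients and the number $\beta_i>0$ depend only on $a_1,\dots,a_i$. Moreover,*

$$
\beta_i\le\gamma+\frac{\|a_i\|^2}{1-\gamma},\qquad\text{and}\qquad
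\beta_i\le\frac{5\gamma}4+\frac{\|a_i-a_l/2\|^2}{1-\gamma}\quad\text{for every }l<i.\tag{3}
$$

**Lemma 4.** *With probability tending to one, all codes simultaneously satisfy*

$$
\sum_ir_i^2(1-\beta_i)\le\Phi_{\mathbf W}-\|\mathbf X\|_F^2+\frac2d\sum_ir_i^2H_i+2d^{3/2}.\tag{4}
$$

Given a cover $\mathbf Q$, we round its membership matrix to a random code. Apart from few exceptions, each point without a prototype of its own contributes at least $r_i^2/10$ in expectation to the left side of (4). The right side can account for only $O(d^{7/4})$ such points. Because row $i$ is charged with weight $r_i^2$, the small scales are controlled together with the large ones. This is what gives the factor $\log d$.

## V. Discussions

### A. Saturation and Intrinsic Dimension

**Corollary 2.** *Let $r=\operatorname{rank}(\mathbf X)\ge1$. Every global solution has $\nu(\mathbf F)\le Cr^2\log(2r)$. The minimum of $\mathcal L$ is the same for all $k>Cr^2\log(2r)$.*

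*Proof.* Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$. Replacing $\mathbf F$ by $\mathbf P\mathbf F$ does not increase the loss. It strictly decreases $\det(\mathbf F^\top\mathbf F+\varepsilon\mathbf I)$ unless $\mathbf P\mathbf F=\mathbf F$. So the prototypes lie in this space, and Theorem 1 applies there.

For $k$ above the threshold, every global solution has a zero prototype. Adding or merging zero prototypes does not change $\mathcal L$. ∎

### B. Other Losses and Identifiability

The proof of Lemma 1 leaves the product $\mathbf F\mathbf G^\top$ unchanged. Theorem 1 therefore holds for any loss that depends only on this product, including the exact constraint $\mathbf X=\mathbf F\mathbf G^\top$. It also holds for the penalty $\|\mathbf F\|_F^2$, for which $\mathbf F$ itself is irreducible.

In particular, these criteria never recover a generating polytope with more than $Cd^2\log(2d)+1$ vertices. This is so even when the data are noiseless and include every vertex.

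### C. Limitations

We have not optimized the constants, and Theorem 2 is informative only for very large $d$. It counts prototypes and does not assert exact recovery of the points $x_i$. Theorem 1 uses the fact that $\mathbf F$ is unconstrained, as it is in (1), so it does not cover models that impose $\mathbf F\ge0$.

## VI. Examples

### A. Covering a Disc

The regular $m$-gon circumscribed about the unit disc has

$$\mathbf F\mathbf F^\top=\frac{m}{2\cos^2(\pi/m)}\,\mathbf I_2.$$

For $m=3,4,5,6$, the scalar is $6$, $4$, $3.81\ldots$ and $4$, and it exceeds $4$ for larger $m$. The area decreases with $m$, but among these polygons the penalty prefers the pentagon.

### B. Stationary Points

Let $\mathbf X$ consist of the vertices of a regular $k$-gon on the unit circle, with $k\ge3$. By continuity, there is $t\in(0,1)$ with

$$t+\frac{\lambda t}{kt^2+2\varepsilon}=1.$$

Take $\mathbf F=t\mathbf X$ and $\mathbf G=\mathbf I_k$. Then

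$$\nabla_{\mathbf F}\mathcal L=2(\mathbf F-\mathbf X)+\lambda(\mathbf F\mathbf F^\top+\varepsilon\mathbf I)^{-1}\mathbf F=0.$$

Also $tx_i$ is the point of $\operatorname{conv}(\mathbf F)$ nearest to $x_i$, so $\mathbf G$ is optimal for $\mathbf F$. This stationary point has $k$ distinct prototypes, for arbitrary $k$. Thus Theorem 1 cannot follow from first-order conditions alone.

## VII. Conclusion

The largest number of prototypes in a global solution of MVS$k$M in $\mathbb R^d$ is $\Theta(d^2\log d)$. A single length scale holds $O(d^2)$ prototypes, and using all scales together gains a logarithmic factor and no more. The sharp constant, and the exact maximum in small dimensions, remain open.

## Appendix

### A. Theorems

**Proof of Theorem 1.** Apply Theorem 3 to the list in Lemma 1. ∎

**Proof of Theorem 2.** Assume the events of Theorem 4 and of Lemma 5 below. Fix $k\ge n$ and $\varepsilon>0$. Suppose there are $\lambda_t\to0$ and corresponding global solutions with $\nu(\mathbf F_t)<n-80d^{7/4}$.

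The prototypes $[\mathbf X,\mathbf 0]$ fit $\mathbf X_c$ exactly, so

$$
\|\mathbf X_c-\mathbf F_t\mathbf G_t^\top\|_F^2+\frac{\lambda_t}2\log\det(\mathbf F_t\mathbf F_t^\top+\varepsilon\mathbf I)\le\frac{\lambda_t}2\log\det(\mathbf X\mathbf X^\top+\varepsilon\mathbf I).
$$

Hence $\mathbf F_t$ is bounded and the loss tends to zero. A subsequential limit $\mathbf Q$ has $\operatorname{conv}(\mathbf Q)\supseteq\operatorname{conv}(\mathbf X)$ and $\nu(\mathbf Q)<n-80d^{7/4}$. The origin is interior to its hull, so we may delete its zero columns without changing the hull.

Minkowski's determinant inequality and the AM–GM inequality give

$$
\det(\mathbf Q\mathbf Q^\top)^{1/d}+\varepsilon\le\det(\mathbf Q\mathbf Q^\top+\varepsilon\mathbf I)^{1/d}\le\det(\mathbf X\mathbf X^\top+\varepsilon\mathbf I)^{1/d}\le\frac{\|\mathbf X\|_F^2}d+\varepsilon.
$$

This contradicts Theorem 4. ∎

**Proof of Theorem 3.** We may assume that there are at least $4d+2$ nonzero entries. Let $R$ consist of the $4d+2$ shortest ones, and let $\rho_0$ be the largest length in $R$. Every other nonzero entry lies in a shell

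$$\{u:\ 2^{t-1}\rho_0<\|u\|\le2^t\rho_0\},\qquad t\ge0.$$

Put $T=\lceil\log_2d\rceil+6$. By Lemma 2(b), the shells with $0\le t<T$ hold at most $8Td^2$ entries.

Fix a power of two $B\in[1,8d^2]$. Let $S$ be the number of shells with $t\ge T$ whose number of entries lies in $[B,2B)$. Put

$$\eta=\frac1{2000},\qquad\kappa=\frac dB+\frac T{\sqrt B},$$

and fix an absolute constant $K$ with $\log(1+K)/K\le\eta/2$. We claim that

$$S\le K\kappa d.\tag{5}$$

Given (5), these shells hold at most $2K(d^2+Td\sqrt B)$ entries. There are at most $2T$ values of $B$, and $\sum_B\sqrt B\le10d$. So the number of nonzero entries is at most $4d+2+(8+24K)Td^2$, as required.

Suppose that (5) fails.

*Step 1: choose a shell.* Number the $S$ shells $1,\dots,S$ by decreasing radius, and select $B$ entries from each. For a selected entry $u$, write $v=u/\|u\|$. Let $\mathbf C_s$ be the average of $vv^\top$ over the entries selected from shell $s$, and put

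$$\mathbf A_s=\kappa\mathbf I+\sum_{s'\le s}\mathbf C_{s'}.$$

We use the log-determinant potential familiar from online learning [17]. Concavity gives $\operatorname{Tr}(\mathbf C_s\mathbf A_s^{-1})\le\log\det\mathbf A_s-\log\det\mathbf A_{s-1}$. Since $\operatorname{Tr}\mathbf C_s=1$, summing and applying AM–GM gives

$$
\frac1S\sum_s\operatorname{Tr}(\mathbf C_s\mathbf A_s^{-1})\le\frac dS\log\Big(1+\frac S{\kappa d}\Big)\le\frac\eta{2\kappa}.
$$

Fix $s$ with $\operatorname{Tr}(\mathbf C_s\mathbf A_s^{-1})\le\eta/(2\kappa)$, and write $\tau(v)=v^\top\mathbf A_s^{-1}v$. Let $J$ consist of the selected entries of shell $s$ with $\tau(v)\le\eta/\kappa$. Markov's inequality gives $|J|\ge B/2$. If $\rho$ is the outer radius of this shell, then

$$E(J)\ge|J|\rho^2/4,\qquad\rho\ge64d\rho_0.$$

Call the selected entries of the shells $s'\le s-T$ *old*. Let $\mathbf D$ be the sum of the $\mathbf C_{s'}$ with $s-T<s'\le s$, so that $\operatorname{Tr}\mathbf D\le T$. For $u\in J$, put $y=\mathbf A_s^{-1}v$. Then

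$$
v=w+\frac1B\sum_{u'\text{ old}}\langle v',y\rangle v',\qquad w=(\kappa\mathbf I+\mathbf D)y.\tag{6}
$$

*Step 2: the first term of (6).* Let $b_1,\dots,b_p$ be the vectors in an orthonormal eigenbasis of $\mathbf D$ whose eigenvalues $\mu_a$ exceed $\kappa$. Then $p\le\min(d,T/\kappa)$. Split $w=w'+w''$, with $w'$ in their span and $w''$ orthogonal to it. We have

$$w^\top(\kappa\mathbf I+\mathbf D)^{-1}w=y^\top(\kappa\mathbf I+\mathbf D)y\le\tau(v)\le\eta/\kappa.$$

It follows that $\|w''\|^2\le2\eta$. Since $\sum_{a\le p}(\kappa+\mu_a)\le2T$, Cauchy–Schwarz also gives

$$\sum_{a\le p}|\langle w,b_a\rangle|\le L:=\sqrt{2T\eta/\kappa}.$$

Thus $w'\in\operatorname{conv}\{0,\pm Lb_1,\dots,\pm Lb_p\}$. These vectors have total energy $2pL^2\le4\eta T^2/\kappa^2\le4\eta B$.

*Step 3: the second term of (6).* For an old entry $u'$, put $c(v')=\sqrt{\eta\tau(v')/\kappa}$. By Cauchy–Schwarz and $\mathbf A_s\succeq\kappa\mathbf I$,

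$$|\langle v',y\rangle|\le c(v')\le\sqrt\eta/\kappa.$$

Define $q=-B^{-1}\sum_{\text{old}}c(v')v'$, which does not depend on $u$. The second term of (6) equals

$$q+\sum_{\text{old}}\omega(v')v',\qquad\text{with}\quad0\le\omega(v')\le\frac{2\sqrt\eta}{\kappa B}.$$

By Lemma 2(a), unit vectors from shells $s'$ and $s''$ have inner product at most $\min(1,2^{1-|s'-s''|})$. The symmetric matrix of these bounds has row sums at most $5$. Let $\bar c_{s'}$ be the average of the nonnegative numbers $c(v')$ over the entries selected from shell $s'$. Then

$$
\|q\|^2\le5\sum_{s'\le s-T}\bar c_{s'}^{\,2}\le\frac{5\eta}\kappa\sum_{s'\le s-T}\operatorname{Tr}(\mathbf C_{s'}\mathbf A_s^{-1})\le\frac{5\eta d}\kappa\le5\eta B.
$$

*Step 4: exchange.* Every $u\in J$ now has the form

$$u=\|u\|(w'+w''+q)+\sum_{\text{old}}\omega(v')\frac{\|u\|}{\|u'\|}\,u'.$$

Since $\kappa\ge1/(8d)$ and $2^T\geq64d$, the coefficients of the old entries sum to at most

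$$\frac{2\sqrt\eta}\kappa\sum_{t\ge T}2^{1-t}\le\sqrt\eta<\frac14.$$

Hence $u$ lies in the convex hull of $0$, $4\rho w'$, $4\rho w''$, $4\rho q$ and the old entries. Replace $J\cup R$ by the list $Y$ consisting of:

- $0$ and $4\rho q$;
- $\pm4\rho Lb_a$ for $a\le p$;
- the vector $4\rho w''$ for each $u\in J$;
- $\pm\rho_0\sqrt d\,e_a$ for $a\le d$, whose hull contains $R$.

The new hull contains $J\cup R$, and $|Y|\le|J|+4d+2=|J\cup R|$. Using $B\le2|J|$, we get

$$
E(Y)\le16\rho^2\big(9\eta B+2\eta|J|\big)+2d^2\rho_0^2\le\Big(0.16|J|+\frac1{2048}\Big)\rho^2<E(J).
$$

This contradicts the exchange rule and proves (5). ∎

**Proof of Theorem 4.** Let $d$ be large, and fix $\mathbf X$ satisfying the conclusions of Lemmas 4 and 5. We may assume $m\le n$. Write $\mathbf X=\mathbf Q\mathbf G^\top$, where the rows $g_i$ of $\mathbf G$ are probability vectors. Pad both $\mathbf Q$ and $\mathbf G$ with zero columns until each has $n$ columns.

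*Step 1: the header.* The matrix $\mathbf Q$ has rank $d$ because $\mathbf X$ does. Put

$$\mathbf V=\det(\mathbf Q\mathbf Q^\top)^{1/d}(\mathbf Q\mathbf Q^\top)^{-1}.$$

Then $\det\mathbf V=1$, and the hypothesis gives

$$\sum_j\|q_j\|_{\mathbf V}^2\le\|\mathbf X\|_F^2\le d^2/2.\tag{7}$$

Since $\mathbf X\mathbf X^\top\succeq\mathbf I$ and $x_i\in\operatorname{conv}(\mathbf Q)$, we have $\operatorname{Tr}\mathbf V\le\sum_i\|x_i\|_{\mathbf V}^2\le nd^2\le d^5$. Round the entries of $\mathbf V$ symmetrically to nearest multiples of $d^{-2}$, and add $\mathbf I/d$. The result $\mathbf W$ is admissible in a header and satisfies

$$\mathbf V\preceq\mathbf W\preceq\mathbf V+(2/d)\mathbf I.$$

Let $\ell_j=\lfloor\|q_j\|_{\mathbf V}^2\rfloor+1$. Call column $j$ *long* if $\ell_j>\sqrt d$, and *short* otherwise. A long column has $\|q_j\|_{\mathbf V}^2\ge\ell_j/2$, so by (7) there are at most $d^{3/2}$ long columns.

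Say that row $i$ *owns* column $j$ if $j$ is short and $i$ is the first row with $g_{ij}>3/4$. Put $o_i=e_j$ in this case, and $o_i=0$ if row $i$ owns no column. Define

$$\theta_i=1-\langle g_i,o_i\rangle,\qquad\Delta=\sum_ir_i^2\theta_i,\qquad\Lambda=\sum_{j\text{ long}}\ell_j.$$

Different owners own different columns of the original $\mathbf Q$. Each non-owner contributes at least $d^{-1/4}$ to $\Delta$. It therefore suffices to prove $\Delta\le80d^{3/2}$.

*Step 2: the body.* Obtain $z_{ij}$ by rounding $|g_{ij}-o_{ij}|/h_{ij}$ to one of the two adjacent integers, independently and without bias. All expectations below refer to this rounding. We have

$$\mathbb Ea_i=g_i-\gamma o_i,\qquad\operatorname{Var}a_{ij}\le h_{ij}|g_{ij}-o_{ij}|,\qquad\|g_i-o_i\|_1\le2\theta_i.$$

Consequently,

$$\sum_j\operatorname{Var}a_{ij}\le\sum_j\ell_j\operatorname{Var}a_{ij}\le2\delta r_i^2\theta_i.\tag{8}$$

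Inequality (4) holds for every outcome of the rounding, so it holds in expectation. We estimate its terms in turn.

*Step 3: the numbers $\beta_i$.* We use (3) and (8). An owner has $\theta_i<1/4$ and $\|\mathbb Ea_i\|^2\le(1-\gamma-\theta_i)^2+\theta_i^2$. Hence

$$\mathbb E\beta_i\le1-2\theta_i+\frac{2\theta_i^2+2\delta\theta_i}{1-\gamma}\le1-\theta_i.$$

A non-owner has $\theta_i=1$ and falls into one of three cases.

1. All $g_{ij}\le3/4$. Then $\|g_i\|^2\le3/4$, so $\mathbb E\beta_i\le0.05+0.752/0.95<0.9$.
2. For some $j$ and some $l<i$, both $g_{ij}$ and $g_{lj}$ exceed $3/4$. The vector $\mathbb Ea_l$ is nonnegative, has norm at most $1$, and has $j$th entry at least $0.7$. Thus $\|g_i-\mathbb Ea_l/2\|^2\le1-0.525+0.25=0.725$. The second bound in (3) gives $\mathbb E\beta_i\le0.0625+0.728/0.95<0.9$.
3. Row $i$ is the first row with $g_{ij}>3/4$ for some long column $j$. There are at most $d^{3/2}$ such rows, and each has $\mathbb E\beta_i\le0.05+1.002/0.95<1.9$.

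Together these give

$$\mathbb E\sum_ir_i^2(1-\beta_i)\ge\Delta/10-d^{3/2}.\tag{9}$$

*Step 4: the regression value.* Take $\mathbf Y=\mathbf Q$ in (2). The residual $x_i-\mathbf Qa_i$ has mean $\gamma\mathbf Qo_i$. By independence and (8),

$$\mathbb E\|x_i-\mathbf Qa_i\|_{\mathbf V}^2\le\gamma^2\|\mathbf Qo_i\|_{\mathbf V}^2+2\delta r_i^2\theta_i.$$

Owned columns are distinct and short. Using (7), we obtain

$$
\mathbb E\Phi_{\mathbf V}\le\sum_j\|q_j\|_{\mathbf V}^2-\gamma\sum_{j\text{ long}}\|q_j\|_{\mathbf V}^2+\frac{2\delta}\gamma\Delta\le\|\mathbf X\|_F^2-\frac\Lambda{40}+40\delta\Delta.
$$

By Lemma 3, $\Phi_{\mathbf V}$ is linear and monotone in $\mathbf V$. Taking $\mathbf Y=0$ in (2) shows that $\Phi_{\mathbf I}\le20\|\mathbf X\|_F^2\le10d^2$. Therefore

$$\mathbb E\Phi_{\mathbf W}-\|\mathbf X\|_F^2\le-\Lambda/40+40\delta\Delta+20d.\tag{10}$$

*Step 5: the cost of the code.* Put $b_{ij}=\delta d\,h_{ij}=\delta^2d\,r_i^2/\ell_j$. Then

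$$\mathbb EH_i\le2\delta d\,\theta_i+\sum_j\psi(b_{ij}).$$

For short $j$, we have $b_{ij}\ge\delta^2d^{1/4}$. The corresponding terms sum, over all rows, to at most $n^2\psi(\delta^2d^{1/4})=o(1)$.

For long $j$, the numbers $b_{ij}$ decrease geometrically in $i$ with ratio $e^{-1/N}$. The function $\psi$ is decreasing and $\int_0^\infty\psi=\pi^2/6$. Comparing the sum with the integral gives

$$\sum_ib_{ij}\psi(b_{ij})\le\frac{\pi^2/6}{1-e^{-1/N}}\le2N.$$

Hence $\sum_ir_i^2\psi(b_{ij})\le2N\ell_j/(\delta^2d)=2\delta d\,\ell_j$. It follows that

$$\frac2d\,\mathbb E\sum_ir_i^2H_i\le4\delta\Delta+4\delta\Lambda+o(1).\tag{11}$$

Substituting (9)–(11) into (4) yields

$$\Big(\frac1{10}-44\delta\Big)\Delta+\Big(\frac1{40}-4\delta\Big)\Lambda\le3d^{3/2}+20d+o(1)\le4d^{3/2}.$$

With $\delta=10^{-3}$, the first coefficient exceeds $1/20$ and the second is positive. Thus $\Delta\le80d^{3/2}$. ∎

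### B. Technical Lemmas

**Proof of Lemma 1.** Let $\mathbf U=\mathbf M^{-1/2}\mathbf F$. Suppose $\mathbf U'$ has $k$ columns, $\operatorname{conv}(\mathbf U')\supseteq\operatorname{conv}(\mathbf U)$ and $E(\mathbf U')<E(\mathbf U)$. Put $\mathbf F'=\mathbf M^{1/2}\mathbf U'$. Its hull contains that of $\mathbf F$, so some feasible $\mathbf G'$ satisfies $\mathbf F'\mathbf G'^\top=\mathbf F\mathbf G^\top$. By concavity,

$$
\log\det(\mathbf F'\mathbf F'^\top+\varepsilon\mathbf I)-\log\det\mathbf M\le\operatorname{Tr}\big(\mathbf M^{-1}(\mathbf F'\mathbf F'^\top-\mathbf F\mathbf F^\top)\big)=E(\mathbf U')-E(\mathbf U)<0.
$$

This contradicts global optimality. ∎

**Proof of Lemma 2.** (a) For $t>0$, the point $u$ lies on the segment from $u-t(u'-u)$ to $u'$. If $\langle u,u'-u\rangle>0$, the first endpoint is shorter than $u$ for small $t$. Replacing $u$ by it violates the exchange rule.

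(b) Suppose the shell holds $m\ge2d$ entries. They lie in the hull of the $2d$ vectors $\pm\rho\sqrt d\,e_a$. The exchange rule gives $m\rho^2/4\le2d^2\rho^2$. ∎

**Proof of Lemma 3.** Let $\mathbf A$ have rows $a_i^\top$, and put $\mathbf K=\gamma\mathbf I+\mathbf A\mathbf A^\top/(1-\gamma)$. Solving the ridge regression (2) gives $\Phi_{\mathbf V}=\operatorname{Tr}(\mathbf V\mathbf X\mathbf K^{-1}\mathbf X^\top)$.

Apply Gram–Schmidt, without normalization, to $e_1,\dots,e_n$ in the inner product defined by $\mathbf K$. This produces orthogonal vectors $t_i\in e_i+\operatorname{span}(e_1,\dots,e_{i-1})$. Put $\beta_i=t_i^\top\mathbf Kt_i$. Then $\mathbf K^{-1}=\sum_it_it_i^\top/\beta_i$, which gives the identity with $x_i-p_i=\mathbf Xt_i$. Both $t_i$ and $\beta_i$ depend only on the leading $i\times i$ block of $\mathbf K$, hence only on $a_1,\dots,a_i$.

Finally, $t_i$ minimizes

$$t^\top\mathbf Kt=\gamma\|t\|^2+\frac{\|\mathbf A^\top t\|^2}{1-\gamma}$$

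over $e_i+\operatorname{span}(e_1,\dots,e_{i-1})$. The choices $t=e_i$ and $t=e_i-e_l/2$ give (3). ∎

**Proof of Lemma 4.** Fix a code. Given the earlier points, compare the law $\mathcal N(p_i,r_i^2\beta_i\mathbf W^{-1}/d)$ with the true law $\mathcal N(0,r_i^2\mathbf I/d)$ of $x_i$. Their log-likelihood ratio at $x_i$ is

$$
\xi_i=\frac12\log\det\mathbf W-\frac d2\log\beta_i-\frac d{2r_i^2}\Big(\frac{\|x_i-p_i\|_{\mathbf W}^2}{\beta_i}-\|x_i\|^2\Big).
$$

Successive conditioning gives $\mathbb E\exp(\xi_1+\dots+\xi_i)=1$, where the expectation is now over $\mathbf X$. By Markov's inequality,

$$
\Pr\Big[\sum_{l\le i}(\xi_l-H_l)>d^{5/2}\Big]\le e^{-d^{5/2}}\prod_{l\le i}e^{-H_l}.
$$

This event depends on the code only through its header and the first $i$ rows of its body. For a fixed header, $e^{-H_l}$ is a product of geometric probability mass functions, so it sums to one over the choices of row $l$.

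There are $\exp(O(d^2\log^2d))$ headers. Take a union bound over headers, indices $i$ and the first $i$ rows. With probability tending to one, all codes and all $i$ then satisfy

$$P_i:=\sum_{l\le i}(\xi_l-H_l)\le d^{5/2}.$$

Since $r_i^2$ is decreasing and at most one, summation by parts gives

$$\sum_ir_i^2(\xi_i-H_i)=\sum_{i<n}(r_i^2-r_{i+1}^2)P_i+r_n^2P_n\le d^{5/2}.$$

Insert the formula for $\xi_i$, and use Lemma 3, $\log\det\mathbf W\ge0$ and $-\log\beta_i\ge1-\beta_i$. Multiplying by $2/d$ gives (4). ∎

**Lemma 5.** *With probability tending to one, the matrix $\mathbf X$ in Algorithm 1 satisfies $\|\mathbf X\|_F^2\le d^2/2$ and $\mathbf X\mathbf X^\top\succeq\mathbf I$, and the origin is interior to $\operatorname{conv}(\mathbf X)$.*

*Proof.* The variable $\|\mathbf X\|_F^2$ has mean at most $N$ and variance at most $2N/d$. Chebyshev's inequality gives the first claim.

A standard Gaussian $d\times N'$ matrix with $N'\geq d$ has smallest singular value at least $\sqrt{N'}-2\sqrt d$ with probability at least $1-e^{-d/2}$ [18, Theorem II.13]. The first $N'=\lfloor N\rfloor$ columns of $\mathbf X$ have $r_i^2\ge1/e$. With that probability, for large $d$,

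$$\mathbf X\mathbf X^\top\succeq\frac{(\sqrt{N'}-2\sqrt d)^2}{ed}\,\mathbf I\succeq\mathbf I.$$

By Wendel's theorem [19], $n$ independent uniform directions in $\mathbb R^d$ lie in a common hemisphere with probability $2^{1-n}\sum_{j<d}\binom{n-1}j$. This tends to zero, which gives the last claim. ∎
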